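\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemP}{Problem $\mathbf{(P)}$}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Lie}{\mathcal{L}}

\begin{document}

\title{The irreversible processes described by variational problems of Herglotz type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the irreversible processes that follow from an autonomous variational
principle of Herglotz type, for every order and every number of degrees of freedom.
Let the Lagrangian be analytic and satisfy the Legendre condition, and let its equation
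of motion be free of the action variable $z$. Then either a change of $z$ brings the
Lagrangian to the form $L_0-\gamma z$, with $\gamma$ constant, or the problem is of first
order and almost every motion with bounded state and action is recurrent. In order two or
more, every smooth time-dependent Lagrangian with these two properties reduces to a
classical one. Applications to damped and self-sustained oscillators are given, together
with examples showing that the hypotheses are needed.
\end{abstract}


\section{Introduction}

In a variational problem of Herglotz type \cite{Guenther,SMT} one looks for the trajectories
$x:[a,b]\to\mathbb{R}^m$, with $x,\ldots,x^{(n-1)}$ prescribed at both ends, that extremize
the final value $z(b)$ of the action $z$ defined by
\begin{equation}
\label{eq:action}
\dot z(t)=L\left(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)\right),\qquad z(a)=z_0 .
\end{equation}
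Herglotz, for $n=1$, and Santos, Martins and Torres \cite{SMT}, for every $n$, showed that
the extremizers satisfy
\begin{equation}
\label{eq:EL}
\sum_{j=0}^n(-1)^j\frac{d^j}{dt^j}\left(\lambda\,\frac{\partial L}{\partial x^{(j)}}\right)=0,
\qquad \lambda(t)=\exp\left(-\int_a^t\frac{\partial L}{\partial z}\,ds\right).
\end{equation}
The simplest dependence on the action is
\begin{equation}
\label{eq:disc}
L=L_0\left(x,\dot x,\ldots,x^{(n)}\right)-\gamma z,\qquad \gamma\in\mathbb{R}.
\end{equation}
We call such a Lagrangian \emph{discounted}. It describes uniform friction of rate $\gamma$,
and it gives the classical problem
\[
\int_a^b e^{\gamma t}L_0\,dt\longrightarrow \textrm{extr},
\]
which for the damped oscillator goes back to Bateman \cite{Bateman}.

The main reason for the interest in Herglotz's principle is that autonomous Lagrangians can
produce nonconservative motion \cite{GG,SMT}. This has led to contact mechanics, of first
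and higher order \cite{BCT,HOC}, and to a Hamilton--Jacobi and Aubry--Mather theory
\cite{CCJWY,WWY}. All these theories allow $L$ to be nonlinear in $z$, and one would like
to know which dissipative laws of motion are gained in this way.

The classical inverse problem of the calculus of variations is treated in
\cite{AT,Douglas,Fels}. For first-order Herglotz problems, de Le\'on, Gaset and Lainz
\cite{LGL} studied changes of the action variable and gave conditions of Helmholtz type for
systems in the variables $(x,\dot x,z)$. It is also known that a contact Hamiltonian must
have a particular form if its flow is to project to positions and momenta
\cite[Section~5]{Review}. A law of motion, however, only concerns positions and velocities,
and the momenta may depend on $z$. This leaves much more freedom, as Examples~\ref{ex:osc}
and \ref{ex:clock} show. We therefore consider the following problem.

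\begin{problemP}
Determine the processes
\begin{equation}
\label{eq:process}
x^{(2n)}=F\left(t,x,\dot x,\ldots,x^{(2n-1)}\right),\qquad x\in\mathbb{R}^m,
\end{equation}
and above all the irreversible autonomous ones, that are described by a Lagrangian
$L\in C^\infty(\mathbb{R}^{m(n+1)+2},\mathbb{R})$ under the following hypotheses:
\begin{description}
\item[$(H1)$] the Hessian $g$ of $L$ with respect to $x^{(n)}$ is positive definite;
\item[$(H2)$] equation \eqref{eq:EL}, solved for $x^{(2n)}$ with the help of
\eqref{eq:action}, does not contain $z$, and is equation \eqref{eq:process}.
\end{description}
\end{problemP}

Hypothesis $(H1)$ is the strong Legendre condition. Hypothesis $(H2)$ says that the
extremals are the solutions of \eqref{eq:process}. For an analytic autonomous Lagrangian
it is enough to ask this for a single value $z_0$ (Remark~\ref{rem:z0}).

For $n\ge2$ we prove that every such Lagrangian, autonomous or not, becomes classical after
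a change of the action variable. This is false for $n=1$. In the autonomous case, however,
we show that the obstruction is an invariant $2$-form, and that Poincar\'e recurrence holds
wherever this form is nonzero. Hence an analytic autonomous Lagrangian satisfying $(H1)$ and
$(H2)$, whose extremal flow has an attractor, is a discounted Lagrangian written in another
action variable. As long as the action stays bounded, uniform friction is the only
irreversible behavior that the principle describes. To our knowledge, both results are new.

The necessary tools are collected in Section~\ref{sec:prelim}. The main theorem opens
Section~\ref{sec:main}. After an identity valid in all orders (Section~\ref{sec:liouville}),
we prove it for $n\ge2$ in Section~\ref{sec:higher} and for $n=1$ in Section~\ref{sec:first}.
Section~\ref{sec:cons} gives criteria stated in terms of the process, and
Section~\ref{sec:ex} contains applications and counterexamples.


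\section{Preliminary results}
\label{sec:prelim}

We write $x_j=(x_j^1,\ldots,x_j^m)$ for the variable $x^{(j)}$, and denote partial derivatives
by subscripts. ``Analytic'' means real analytic, and ``almost every'' refers to Lebesgue
measure. Put
\[
D=\partial_t+\sum_{j\ge0}x_{j+1}\cdot\partial_{x_j}+L\,\partial_z,\qquad
\nabla=D-L_z,\qquad
E(L)=\sum_{j=0}^n(-1)^j\nabla^jL_{x_j}.
\]
The left-hand side of \eqref{eq:EL} is $\lambda E(L)$. If $g$ is invertible, then
\begin{equation}
\label{eq:EF}
E(L)=(-1)^n g\,(x_{2n}-F)
\end{equation}
for a function $F(t,x_0,\ldots,x_{2n-1},z)$, and $(H2)$ means that $F_z=0$.

We use the first variation formula obtained in \cite[Section~3]{SMT}: along any trajectory,
and for any variation $\eta$ that vanishes near $a$ and $b$,
\begin{equation}
\label{eq:var}
\lambda(b)\,\delta z(b)=\int_a^b\lambda\,E(L)\cdot\eta\,dt .
\end{equation}

\begin{definition}[cf. \cite{LGL}]
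We say that $L$ \emph{reduces to} $\tilde L$ if there is a smooth function
$Z(t,x_0,\ldots,x_{n-1},z)$, with $Z_z>0$, such that
\[
DZ=\tilde L(t,x_0,\ldots,x_n,Z).
\]
When both Lagrangians are autonomous, we require $Z$ to be independent of $t$.
\end{definition}

Under the boundary conditions of the problem, $Z(a)$ is fixed and $Z(b)$ is an increasing
function of $z(b)$. The two Lagrangians thus rank the admissible trajectories of $L$ in the
same way. We do not require $z\mapsto Z$ to be onto $\mathbb{R}$.

\begin{lemma}
\label{lem:gauge}
If $L$ reduces to $\tilde L$, then
\[
\tilde g=Z_z\,g,\qquad \tilde L_Z=L_z+D\log Z_z,\qquad E(\tilde L)=Z_z\,E(L),
\]
where the left-hand sides are evaluated at $Z$.
\end{lemma}

\begin{proof}
The function $DZ-Z_zL$ is affine in $x_n$, which gives the first equality. The second follows
from $\partial_zD=D\partial_z+L_z\partial_z$. Along a trajectory we then have
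$\tilde\lambda(t)=\lambda(t)Z_z(a)/Z_z(t)$ and $\delta Z(b)=Z_z(b)\,\delta z(b)$.
Applying \eqref{eq:var} to both Lagrangians on a short interval, we get
$\tilde\lambda E(\tilde L)=Z_z(a)\lambda E(L)$, which is the third equality.
\end{proof}

\begin{lemma}[Null Lagrangians -- see {\cite[Theorem~4.7]{Olver}}]
\label{lem:null}
If $L_1(t,x_0,\ldots,x_n)$ is smooth on the whole space and $E(L_1)=0$ identically, then
$L_1=D\varphi$ for a smooth function $\varphi(t,x_0,\ldots,x_{n-1})$.
\end{lemma}

\begin{definition}
Let $\Phi_t$ be the local flow of a smooth vector field on $\mathbb{R}^N$. A point $p$ is
\emph{recurrent} if $\Phi_{t_k}(p)\to p$ for some sequence $t_k\to+\infty$. It is
\emph{transient} if its forward orbit is bounded and $p$ is not recurrent.
\end{definition}

A volume-preserving flow has almost no transient points. A set of transient points of positive
measure is what we mean by irreversibility.

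\begin{lemma}[Poincar\'e recurrence]
\label{lem:poincare}
Let $U\subset\mathbb{R}^N$ be open and invariant, and suppose that the flow preserves a measure
on $U$ with continuous density $f\ge0$. Then almost every point $p$ with $f(p)>0$, whose
forward orbit lies in a compact subset of $U$, is recurrent.
\end{lemma}

\begin{proof}
The points whose forward orbits stay in a given compact subset of $U$ form a set of finite
measure. The map $\Phi_1$ sends this set injectively into itself and preserves the measure,
so the usual recurrence theorem applies. Now exhaust $U$ by a sequence of compact sets.
\end{proof}


\section{Main results}
\label{sec:main}

For an autonomous Lagrangian, the extremals and their actions are the integral curves of the
vector field
\[
X=\sum_{j=0}^{2n-2}x_{j+1}\cdot\partial_{x_j}+F\cdot\partial_{x_{2n-1}}+L\,\partial_z
\qquad\text{on }\mathbb{R}^{2mn+1}.
\]

\begin{theorem}[Uniform friction or recurrence]
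\label{thm:main}
Let $m,n\ge1$, and let $L$ be an autonomous Lagrangian satisfying $(H1)$ and $(H2)$.
Then $L$ reduces to a discounted Lagrangian \eqref{eq:disc} in each of the following cases:
\begin{enumerate}
\item $n\ge2$;
\item $n=1$, $L$ is analytic, and the transient points of $X$ have positive measure;
\item $n=1$, and the transient points of $X$ have positive measure in every nonempty open set.
\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:first}. Throughout, we write
\[
\mu=(\det g)^{1/m},\qquad \sigma=\frac1{mn}\tr F_{x_{2n-1}} .
\]
Thus $mn\sigma$ is the divergence of the process \eqref{eq:process}, and $\sigma_z=0$ by $(H2)$.


\subsection{A generalized Liouville identity}
\label{sec:liouville}

The next lemma is the analogue, for Herglotz problems, of the classical equation for a
variational multiplier (cf. \cite{AT,Douglas}).

\begin{lemma}
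\label{lem:liouville}
There is a skew-symmetric matrix function $S$ such that
\begin{equation}
\label{eq:multiplier}
-g\,F_{x_{2n-1}}=n\nabla g+S .
\end{equation}
Consequently,
\begin{equation}
\label{eq:liouville}
L_z-D\log\mu=\sigma .
\end{equation}
For $n\ge2$ these are identities in the independent variables $t,x_0,\ldots,x_{2n-1},z$.
For $n=1$ they hold after the substitution $x_2=F$.
\end{lemma}

\begin{proof}
We have $[\partial_{x_k^b},\nabla]=\partial_{x_{k-1}^b}$ for $k>n$, and
\[
[\partial_{x_n^b},\nabla]=\Delta_b:=\partial_{x_{n-1}^b}+L_{x_n^b}\partial_z-L_{zx_n^b}.
\]
For a function $u(t,x_0,\ldots,x_n,z)$, induction on $j$ gives
\[
\partial_{x^b_{n+j}}\nabla^ju=u_{x_n^b}\quad(j\ge0),\qquad
\partial_{x^b_{n+j-1}}\nabla^ju=j\nabla u_{x_n^b}+\Delta_bu\quad(j\ge1).
\]
Only the terms $j=n$ and $j=n-1$ of $E(L)$ contain $x_{2n-1}$. Therefore
\[
(-1)^n\partial_{x^b_{2n-1}}E(L)_a=n\nabla g_{ab}+S_{ab},
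\]
where
\[
S_{ab}=L_{x_n^ax_{n-1}^b}-L_{x_{n-1}^ax_n^b}+L_{x_n^b}L_{zx_n^a}-L_{x_n^a}L_{zx_n^b}
\]
is skew-symmetric. Comparing with the derivative of \eqref{eq:EF} at $x_{2n}=F$, we obtain
\eqref{eq:multiplier}. For $n\ge2$ the substitution has no effect, because $\nabla g$ has order
at most $n+1<2n$. Finally, multiply \eqref{eq:multiplier} by $g^{-1}$ and take the trace.
Since $\tr(g^{-1}S)=0$ and $\tr(g^{-1}\nabla g)=m(D\log\mu-L_z)$, we get \eqref{eq:liouville}.
\end{proof}


\subsection{Higher-order problems}
\label{sec:higher}

Here the Lagrangian may depend on time, and nothing is assumed about the dynamics.

\begin{theorem}[Reduction to a classical problem]
\label{thm:higher}
Let $n\ge2$, and let $L$ satisfy $(H1)$. Then $(H2)$ holds if, and only if, $L$ reduces to a
Lagrangian that does not depend on the action. If $L$ is autonomous, then $(H2)$ holds if, and
only if, $L$ reduces to a discounted Lagrangian.
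\end{theorem}

\begin{proof}
Either reduction implies $(H2)$, by Lemma~\ref{lem:gauge}. Assume $(H2)$.

Differentiating \eqref{eq:liouville} with respect to $x_{n+1}$ and $z$, we find that
$(\log\mu)_{x_nz}=0$. Hence, if
\[
Z=\int_0^z\frac{ds}{\mu(t,x_0,\ldots,x_{n-1},0,s)},
\]
then $\mu_1:=Z_z\mu$ does not depend on $z$. Using \eqref{eq:liouville} once more,
\[
\frac{(DZ)_z}{Z_z}=L_z+D\log Z_z=\sigma+D\log\mu_1 .
\]
The first expression has order at most $n$, and the last does not depend on $z$. Their common
value is thus a function $L_1(t,x_0,\ldots,x_n)$. Integrating in $z$, we see that $L$ reduces to
\[
\tilde L=L_0+L_1Z,
\]
where $L_0$ is also independent of the action.

Let $g_0$ and $g_1$ be the Hessians of $L_0$ and $L_1$ with respect to $x_n$, and fix
$(t,x_0,\ldots,x_n)$. By Lemma~\ref{lem:gauge}, for $Z$ in an open interval the matrix
$\tilde g=g_0+Zg_1$ is positive definite and has the constant determinant $\mu_1^m$. So
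\[
0=\partial_Z^2\log\det\tilde g=-\tr\left(\tilde g^{-1}g_1\right)^2 .
\]
The matrix $\tilde g^{-1}g_1$ is similar to a real symmetric matrix, and therefore $g_1=0$.
By Lemma~\ref{lem:gauge} and \eqref{eq:EF},
\[
E(\tilde L)=(-1)^ng_0\,(x_{2n}-F)
\]
on this interval, and the right-hand side does not depend on $Z$.

On the other hand, let $\tilde\nabla$ be the operator associated with $\tilde L$. If $u_0$ and
$u_1$ do not depend on $Z$, then
\[
\tilde\nabla(u_0+Zu_1)=(Du_0-L_1u_0+L_0u_1)+Z\,Du_1 .
\]
It follows that
\begin{equation}
\label{eq:affine}
E(L_0+L_1Z)=Z\,E(L_1)+\text{terms independent of }Z .
\end{equation}
Hence $E(L_1)=0$, and $L_1=D\varphi$ by Lemma~\ref{lem:null}. The new action $e^{-\varphi}Z$
satisfies $D(e^{-\varphi}Z)=e^{-\varphi}L_0$, which proves the first assertion.

If $L$ is autonomous, so are $Z$, $L_0$ and $L_1$. Then $D\varphi_t=0$, so $\varphi_t$ is a
constant $-\gamma$, and $\varphi=\psi(x_0,\ldots,x_{n-1})-\gamma t$. We obtain
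$D(e^{-\psi}Z)=e^{-\psi}L_0-\gamma\,e^{-\psi}Z$, as required.
\end{proof}

\begin{corollary}
A system \eqref{eq:process} of order $2n\ge4$ has a Herglotz Lagrangian satisfying $(H1)$ and
$(H2)$ if, and only if, it has a classical Lagrangian of order $n$ satisfying $(H1)$.
\end{corollary}

In particular, the obstructions found in \cite{AT,Fels} for the classical inverse problem apply
without change to problem $(P)$ when $n\ge2$.


\subsection{First-order problems}
\label{sec:first}

Let $n=1$, and let $L(x,v,z)$ be autonomous and satisfy $(H1)$ and $(H2)$. Then
$X=v\cdot\partial_x+F\cdot\partial_v+L\partial_z$, and \eqref{eq:EL} reads
$X(L_v)=L_x+L_zL_v$. The form $\theta=dz-L_v\cdot dx$ therefore satisfies the familiar relation
$\Lie_X\theta=L_z\theta$, where $\Lie$ denotes the Lie derivative. We define
\[
\alpha=\frac{\theta}{\mu},\qquad R=\mu\,\partial_z,\qquad \beta=i_Rd\alpha .
\]
Note that $\alpha(R)=1$, $\beta(R)=0$ and $\beta=\Lie_R\alpha$.

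\begin{lemma}
\label{lem:beta}
One has
\begin{equation}
\label{eq:weights}
\Lie_X\alpha=\sigma\alpha,\qquad [X,R]=-\sigma R,\qquad \Lie_X\beta=-d\sigma .
\end{equation}
In particular, the $2$-form $d\beta$ is invariant under the flow of $X$.
\end{lemma}

\begin{proof}
By $(H2)$, $[X,\partial_z]=-L_z\partial_z$. The first two equalities now follow from
\eqref{eq:liouville}. Since $R\sigma=0$,
\[
\Lie_X\beta=i_{[X,R]}d\alpha+i_Rd(\sigma\alpha)=-\sigma\beta-d\sigma+\sigma\beta=-d\sigma .
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:flat}
If $d\beta=0$ on $\mathbb{R}^{2m+1}$, then $L$ reduces to a discounted Lagrangian.
\end{lemma}

\begin{proof}
Write $\beta=d\varphi$. Then $R\varphi=0$, and by \eqref{eq:weights} the function
$X\varphi+\sigma$ is a constant $-\gamma$. The form $\tilde\alpha=e^{\varphi}\alpha$ satisfies
\[
\Lie_X\tilde\alpha=-\gamma\tilde\alpha,\qquad
i_Rd\tilde\alpha=e^\varphi(\beta-d\varphi)=0 .
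\]
Write $\tilde\alpha=r\theta$, with $r>0$. The second equation says that $r_v=0$ and
$r_x+(rL_v)_z=0$. Put $Z(x,z)=\int_0^zr(x,s)\,ds$. Then
\[
\tilde\alpha=dZ-P\cdot dx,\qquad P=rL_v+Z_x,
\]
and the first equation becomes
\[
d(XZ)-(XP)\cdot dx-P\cdot dv=-\gamma\,(dZ-P\cdot dx).
\]
The coefficient of $dz$ gives $(XZ+\gamma Z)_z=0$. Since $DZ=XZ$, we conclude that
$DZ=L_0(x,v)-\gamma Z$.
\end{proof}

We now show that $d\beta$ is incompatible with irreversibility. The idea that a curvature
invariant of nonzero weight must vanish where a flow contracts is borrowed from conformal
geometry (cf. \cite{Obata}). The work consists in finding enough scalar invariants to detect
$d\beta$.

\begin{theorem}[Recurrence]
\label{thm:rec}
The transient points of $X$ in the open set $\{d\beta\ne0\}$ have measure zero.
\end{theorem}

\begin{proof}
Let $\nu=\mu^{-1}dx\,dv\,dz$. By \eqref{eq:liouville}, the divergence of $X$ with respect to
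$\nu$ is
\[
\tr F_v+L_z-X\log\mu=(m+1)\sigma .
\]
Hence, for a smooth function $f$ on an invariant open set and a number $k>0$,
\begin{equation}
\label{eq:measure}
Xf=-k\sigma f\quad\Longrightarrow\quad |f|^{(m+1)/k}\,\nu\ \text{ is invariant.}
\end{equation}
Define
\[
\chi=i_Rd\beta,\qquad \omega=d\alpha-\alpha\wedge\beta,\qquad
\omega'=\Lie_R\omega=d\beta-\alpha\wedge\chi .
\]
These three forms are annihilated by $i_R$, so they contain no $dz$. By \eqref{eq:weights},
\begin{equation}
\label{eq:weights2}
\Lie_X\chi=-\sigma\chi,\qquad \Lie_X\omega=\sigma\omega,\qquad \Lie_X\omega'=0 .
\end{equation}
Since $\omega\equiv\mu^{-1}d\theta$ modulo $\theta$, we have, with $G=g/\mu$ and a
skew-symmetric matrix $c$,
\begin{equation}
\label{eq:omega}
\begin{split}
\omega&=\sum_{a,b}\left(G_{ab}\,dx^a\wedge dv^b+c_{ab}\,dx^a\wedge dx^b\right),\\
\omega'&=\sum_{a,b}\left((RG)_{ab}\,dx^a\wedge dv^b+(Rc)_{ab}\,dx^a\wedge dx^b\right).
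\end{split}
\end{equation}

\medskip
\noindent\emph{The case $m\ge2$.}
The flow preserves the direction of $R$, so it acts on the quotient of the tangent bundle by
this direction. On the quotient, $\omega$ is nondegenerate. By \eqref{eq:omega}, the
endomorphism $\omega^{-1}\omega'$ is block triangular, with both diagonal blocks equal to
$G^{-1}(RG)$. Put
\[
\tau=\tfrac12\tr\left(\omega^{-1}\omega'\right)^2=\tr\left(G^{-1}(RG)\right)^2 .
\]
By $(H1)$, $\tau\ge0$, with equality only where $RG=0$. By \eqref{eq:weights2},
$X\tau=-2\sigma\tau$. Thus \eqref{eq:measure} and Lemma~\ref{lem:poincare}, with
$U=\mathbb{R}^{2m+1}$, show that almost no point of $\{\tau>0\}$ is transient.

It remains to prove that $d\beta=0$ almost everywhere on $\{\tau=0\}$. This set is invariant,
so both $RG$ and $X(RG)$ vanish on it. There, the terms of $\Lie_X\omega'=0$ that contain $dv$
are
\[
2\sum_{a,b}(Rc)_{ab}\,dv^a\wedge dx^b=0 .
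\]
Hence $\omega'=0$ on $\{\tau=0\}$. The differential of a smooth function vanishes at almost
every point of its zero set, so $d\omega'=0$ almost everywhere on $\{\tau=0\}$. At such a point
$d\alpha\wedge\chi=\alpha\wedge d\chi$, and restriction to $\ker\alpha$ gives
$\omega\wedge\chi=0$. On a symplectic space of dimension at least four, the exterior product
with $\omega$ is injective on $1$-forms. Therefore $\chi=0$, and
$d\beta=\omega'+\alpha\wedge\chi=0$.

\medskip
\noindent\emph{The case $m=1$.}
Now $G=1$ and $\omega'=0$, so that $d\beta=\alpha\wedge\chi$. The function $f=\chi(X)$ satisfies
$Xf=-\sigma f$. As before, almost no point of $\{\chi(X)\ne0\}$ is transient. We are left with
the invariant set
\[
O=\{\chi\ne0,\ \chi(X)=0\}.
\]

Put $h=\alpha(X)$ and $I=\sigma+\beta(X)$. By \eqref{eq:weights} and Cartan's formula,
\[
Xh=\sigma h,\qquad dI=-i_Xd\beta=\chi(X)\,\alpha-h\chi .
\]
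Thus $I$ is a first integral, and
\begin{equation}
\label{eq:dI}
dI=-h\chi\quad\text{on the closure of }O .
\end{equation}
By $(H1)$, the function $\mu h=L-v\cdot L_v$ is strictly decreasing along every ray issuing from
$v=0$. So $\{h=0\}$ has measure zero. By \eqref{eq:dI}, $I$ is a submersion at every point of
$O\setminus\{h=0\}$. Sard's theorem then shows that $I(p)$ is a regular value of $I$ for almost
every $p\in O$.

Let $p$ be such a point, with bounded forward orbit. The closure of this orbit is compact, and
lies in the closure of $O$ and in a regular level of $I$. By \eqref{eq:dI}, it is contained in
the invariant open set $U=\{h\ne0\}$. On $U$ the measure $h^{-2}\nu$ is invariant, by
\eqref{eq:measure} with $f=1/h$. By Lemma~\ref{lem:poincare}, almost every such $p$ is recurrent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first case is contained in Theorem~\ref{thm:higher}. In the second case,
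Theorem~\ref{thm:rec} shows that the analytic form $d\beta$ vanishes on a set of positive
measure, and hence everywhere. In the third case it shows that the open set $\{d\beta\ne0\}$ is
empty. In both cases Lemma~\ref{lem:flat} applies.
\end{proof}

\begin{remark}
\label{rem:z0}
Let $L$ be analytic and autonomous, of any order, and satisfy $(H1)$. Suppose only that the
extremals with one given initial action $z_0$ solve an autonomous equation \eqref{eq:process}.
By $(H1)$, $L$ is not identically zero on the hyperplane $z=z_0$, so $X$ is transverse to this
hyperplane somewhere. These extremals therefore fill an open set, on which $F_z=0$. By
analyticity, $(H2)$ holds.
\end{remark}


\subsection{Consequences for dissipative processes}
\label{sec:cons}

By an \emph{attractor} we mean a nonempty compact invariant set that attracts all the points of
one of its neighborhoods. A periodic solution is \emph{exponentially stable} if its nontrivial
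Floquet multipliers lie inside the unit circle. Boundedness refers to $t\ge0$.

\begin{corollary}
\label{cor:criteria}
Let $L(x,v,z)$ be analytic and satisfy $(H1)$ and $(H2)$. Then $L$ reduces to a discounted
Lagrangian under each of the following conditions.
\begin{enumerate}
\item The field $X$ has an attractor.
\item The process has an exponentially stable equilibrium or periodic solution, along which at
least one solution of $\dot z=L$ is bounded.
\item One has $L_z\le-\delta$ for a constant $\delta>0$, and the initial values of the bounded
solutions $(x,\dot x)$ of the process have positive measure.
\item For all $(x,v)$,
\begin{equation}
\label{eq:growth}
\int_0^{+\infty}\frac{dz}{\mu}=\int_{-\infty}^0\frac{dz}{\mu}=+\infty .
\end{equation}
Moreover, the process has a compact forward invariant set $Q\subset\mathbb{R}^{2m}$ with nonempty
interior, and there is $T>0$ such that $\int_0^T\tr F_v\,dt<0$ along every solution starting in $Q$.
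\end{enumerate}
Analyticity can be replaced by smoothness in item 3 if all solutions are bounded, and in item 4
if a dense set of solutions enters the interior of $Q$.
\end{corollary}

Condition \eqref{eq:growth} holds whenever $L_{vv}$ grows at most linearly in $z$. In particular,
it holds when the kinetic energy does not depend on the action.

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:main}.

1. The points of the attracted open neighborhood that lie outside the attractor form a nonempty
open set of transient points.

2. Let $T$ be a period, arbitrary in the case of an equilibrium. The equation for $z$ is scalar
and $T$-periodic, so the bounded sequence $z(kT)$ is monotone. Its limit is the initial value of a
$T$-periodic solution, which is constant in the case of an equilibrium. By \eqref{eq:liouville},
the multiplier of this solution is $\exp\int_0^TL_z\,dt=\exp\int_0^T\sigma\,dt$. This is less than
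one, because $\exp\int_0^Tm\sigma\,dt$ is the product of the multipliers of the process. Hence $X$
has an exponentially stable equilibrium or periodic orbit, and item 1 applies.

3. We have $L(x,v,z)\operatorname{sign}z\le|L(x,v,0)|-\delta|z|$, so $z$ is bounded along every
bounded solution. The function $\theta(X)=L-v\cdot L_v$ satisfies $X(\theta(X))=L_z\theta(X)$, and
therefore tends to zero. Recurrent points thus lie in $\{\theta(X)=0\}$. This set has measure zero,
by the monotonicity along rays used in the proof of Theorem~\ref{thm:rec}.

4. By \eqref{eq:growth}, the functions $x$, $v$ and $w=\int_0^z ds/\mu(x,v,s)$ define a
diffeomorphism of $\mathbb{R}^{2m+1}$, and $R=\partial_w$. The relation $[X,R]=-\sigma R$ gives
\[
\dot w=\sigma(x,v)\,w+b(x,v)
\]
for a smooth function $b$. By compactness, there are $\kappa<1$ and $C$ such that
$|w(T)|\le\kappa|w(0)|+C$ for solutions starting in $Q$. So the action is bounded along every
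solution that enters $Q$. If such a solution is recurrent, it lies in the intersection of the
forward images of $Q$, which has volume zero. Hence almost every point whose solution enters the
interior of $Q$ is transient.

The last assertion follows in the same way from the third case of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For $n=1$, Lemmas~\ref{lem:beta} and \ref{lem:flat} only need $\det g\neq0$, with
$\mu=|\det g|^{1/m}$. On the basin of an exponentially stable equilibrium or periodic orbit of $X$,
the flow contracts all two-dimensional areas to zero, so the invariant form $d\beta$ vanishes.
Item 2 of Corollary~\ref{cor:criteria} therefore holds for nondegenerate Hessians of any signature.
\end{remark}

\begin{corollary}
\label{cor:uniform}
In each case of Theorem~\ref{thm:main}, the process is the classical Euler--Lagrange equation of a
Lagrangian $e^{\gamma t}L_0$, with $L_0$ autonomous and with positive definite Hessian $g_0$.
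Moreover,
\begin{enumerate}
\item its flow multiplies the volume $(\det g_0)^n\,dx_0\cdots dx_{2n-1}$ by $e^{-mn\gamma t}$,
so its mean divergence has the same value $-mn\gamma$ along all bounded solutions;
\item if $n=1$, then at every equilibrium all eigenvalues of $F_v$ have real part $-\gamma$;
\item if $m=n=1$, then there are no limit cycles.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gauge} we may assume that $L=L_0-\gamma z$, so that $\lambda=e^{\gamma(t-a)}$.
Item 1 is \eqref{eq:liouville}. At an equilibrium, \eqref{eq:multiplier} reads
$-F_v=\gamma\,\mathrm{Id}+g_0^{-1}S$, and $g_0^{-1}S$ has purely imaginary spectrum. This proves
item 2. A closed orbit in the plane bounds an invariant region, which forces $\gamma=0$. The flow
then preserves an area, and has no limit cycles.
\end{proof}

Conversely, the Euler--Lagrange equation of $e^{\gamma t}L_0$ is described by $L_0-\gamma z$.
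So we have found exactly the processes that occur in the situation of Theorem~\ref{thm:main}.


\section{Illustrative examples}
\label{sec:ex}

We begin with three applications.

\begin{example}[Van der Pol's equation]
For $\varepsilon>0$, the equation
\[
\ddot x=\varepsilon(1-x^2)\dot x-x
\]
has an exponentially stable limit cycle, which attracts all nonzero solutions. By
Corollaries~\ref{cor:criteria} and \ref{cor:uniform}, it has no smooth autonomous Lagrangian
satisfying $(H1)$, $(H2)$ and \eqref{eq:growth}. Nor does it have an analytic one satisfying $(H1)$
and $(H2)$ with a bounded action along the cycle. This does not conflict with the contact
Hamiltonian description in \cite{ZBS}, where the Hamiltonian is linear in the momentum.
\end{example}

\begin{example}[Linear damping]
Let $M$, $C$ and $K$ be symmetric positive definite matrices, and consider
\[
M\ddot x+C\dot x+Kx=0 .
\]
We ask for an analytic autonomous Lagrangian with $(H1)$ and $(H2)$, which either satisfies
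\eqref{eq:growth} or vanishes at some point $(0,0,z)$. It exists if, and only if, $C=\gamma M$ for a
constant $\gamma$. Indeed, the origin is exponentially stable, and $F_v=-M^{-1}C$ is diagonalizable
with real eigenvalues, so Corollaries~\ref{cor:criteria} and \ref{cor:uniform} force $C=\gamma M$.
In that case we can take $L=\frac12v\cdot Mv-\frac12x\cdot Kx-\gamma z$. Even two uncoupled
oscillators with different damping rates are excluded, although they have an obvious classical
time-dependent Lagrangian.
\end{example}

\begin{example}[Nonlinear damping]
Uniform friction need not look linear. Let $m=1$, and let the origin be an exponentially stable,
globally attracting equilibrium of $\ddot x=F(x,\dot x)$, with flow $\Phi_t$. Put
\[
\gamma=-F_v(0,0),\qquad u=\int_0^{\infty}(F_v+\gamma)\circ\Phi_t\,dt .
\]
The flow and all its derivatives decay exponentially, locally uniformly. So $u$ is smooth, and
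$vu_x+Fu_v+F_v+\gamma=0$. Following the classical method of the last multiplier, choose $L_0$ with
$(L_0)_{vv}=e^u$. Then
\[
(L_0)_x-v(L_0)_{xv}-F(L_0)_{vv}-\gamma(L_0)_v
\]
does not depend on $v$, and it vanishes after a function of $x$ is added to $L_0$. The process is
thus described by $L_0-\gamma z$.
\end{example}

The remaining examples concern the hypotheses.

\begin{example}[The Legendre condition is needed in Theorem~\ref{thm:higher}]
Let $m=n=2$, with unknowns $x$ and $y$, and
\[
L=\ddot x\ddot y-\tfrac23\ddot x^3\dot y+\tfrac1{12}\ddot x^5y+\tfrac12\ddot x^2z .
\]
With $q=\ddot x$ and $\nabla=D-q^2/2$, the $y$-component of $E(L)$ is
\[
\nabla^2q+\tfrac23\nabla (q^3)+\tfrac1{12}q^5=x^{(4)} .
\]
By \eqref{eq:affine}, the action enters the $x$-component only through the term $zx^{(4)}$.
Since $\det g=-1$, hypothesis $(H2)$ holds. However, $g_{12}=1$ while $g_{11}$ depends on $z$.
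So no nonzero multiple of $g$ is independent of $z$, and by Lemma~\ref{lem:gauge} the Lagrangian
reduces neither to a classical nor to a discounted one.
\end{example}

To construct first-order examples, we recover a Lagrangian from an invariant contact structure.

\begin{lemma}
\label{lem:construct}
Let $F$, $L$ and $p$ be functions of $(t,x,v,z)\in\mathbb{R}^4$, with $p_v\neq0$. Suppose that the
Lie derivative of $dz-p\,dx$ along $Y=\partial_t+v\partial_x+F\partial_v+L\partial_z$ is a multiple
of $dz-p\,dx$, modulo $dt$. Then $L_{vv}\ne0$, and $\ddot x=F$ is the Euler--Lagrange equation
\eqref{eq:EL} of $L$.
\end{lemma}

\begin{proof}
The Lie derivative is $dL-(Yp)\,dx-p\,dv$. Comparing coefficients, we get $p=L_v$ and
$Yp=L_x+L_zp$.
\end{proof}

Replacing $z$ by $-z$ if necessary, we may assume that $L_{vv}>0$. In the next two examples we work
in $\mathbb{R}^3$, with coordinates $(x,y,w)$. We put $\rho=x^2+y^2$, denote the polar angle by
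$\vartheta$, and consider
\[
\alpha_0=dw+A(\rho,w)\,d\vartheta,\qquad d\vartheta=\frac{x\,dy-y\,dx}{\rho},
\]
where $A/\rho$ is analytic and $A_\rho>0$. This is a contact form, since
$\alpha_0\wedge d\alpha_0=2A_\rho\,dw\wedge dx\wedge dy$. The curves $dx=\alpha_0=0$ are the
solutions of
\begin{equation}
\label{eq:lift}
\frac{dw}{dy}=-\frac{xA}{\rho}.
\end{equation}
If they exist for all $y$, let $z$ be the value of $w$ at $y=0$. Then $(x,y,z)$ are global analytic
coordinates, in which $\alpha_0$ is a multiple of a form $dz-p\,dx$ with $p_y\ne0$.

\begin{example}[The recurrent case occurs]
\label{ex:osc}
Take
\[
\dot x=y,\qquad \dot y=-x,\qquad \dot w=0,\qquad A=2\rho+\frac{\rho\sin w}{1+\rho}.
\]
The form $\alpha_0$ is invariant, and the right-hand side of \eqref{eq:lift} is bounded by $3|x|$.
With $v=y$, Lemma~\ref{lem:construct} gives an analytic autonomous Lagrangian for $\ddot x=-x$ that
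satisfies $(H1)$ and $(H2)$. All its motions are periodic.

Suppose that it reduces to $L_0-\gamma Z$. Then $dZ-(L_0)_v\,dx=r\alpha_0$ for a nowhere zero
function $r$, and so $i_{\partial_w}d(r\alpha_0)=0$. This means that $r_\rho=0$ and
$(rA)_w=r_\vartheta$. Being constant along rays, $r$ depends on $w$ alone. Hence $rA$ depends on
$\rho$ alone, which is impossible for our $A$. Thus the autonomous statement of
Theorem~\ref{thm:higher} fails for $n=1$.
\end{example}

\begin{example}[The action must be controlled]
\label{ex:clock}
Take $q(\rho)=(1-\rho)/(1+\rho)$ and
\[
\dot x=y+xq(\rho),\qquad \dot y=-x+yq(\rho),\qquad \dot w=1 ,
\]
so that $\dot\rho=2\rho q(\rho)$ and $\dot\vartheta=-1$. The function $v=y+xq(\rho)$ has
$v_y\ge1/2$. The first two equations are therefore an analytic process $\ddot x=F(x,\dot x)$ on the
whole plane, with the exponentially stable limit cycle $\rho=1$.

Let $\rho_0(\rho,w)$ be the value at time $-w$ of the solution of $\dot\rho=2\rho q(\rho)$ that starts
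at $\rho$, and put $A=\rho_0/(1+\rho_0)$. Since $\rho_0$ and $\vartheta+w$ are first integrals, the form
\[
(1+\rho_0)\,\alpha_0=dw+\rho_0\,d(\vartheta+w)
\]
is invariant. The right-hand side of \eqref{eq:lift} vanishes for $x=0$, and is bounded by $1/|x|$
otherwise. Lemma~\ref{lem:construct} gives an analytic autonomous Lagrangian for this process,
satisfying $(H1)$ and $(H2)$, with a complete flow. By the proof of Corollary~\ref{cor:uniform}, it
does not reduce to a discounted Lagrangian. Here the action serves as a clock, and it is unbounded
along every solution. So the boundedness of the action in item 2 of Corollary~\ref{cor:criteria},
and condition \eqref{eq:growth} in item 4, cannot be omitted.
\end{example}

We have not classified the first-order Lagrangians of the two kinds just exhibited. Our last example
shows what the principle does add when $(H2)$ is dropped and the action becomes part of the state.

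\begin{example}[Equations of third order]
Consider any smooth scalar equation $x^{(3)}=f(t,x,\dot x,\ddot x)$, near a point with $t=t_0$.
Put $v=\dot x$ and $w=\ddot x$. Let $\alpha_0$ be the pull-back of $dw-v\,dx$ under the map that sends
$(t,x,v,w)$ to the state of its solution at time $t_0$. This form is invariant, it is a contact form
on each slice $t=\text{const}$, and $\alpha_0(\partial_w)\ne0$ near the given point. Choose locally a
function $z$, with $z_w\ne0$, that is constant on the curves $dt=dx=\alpha_0=0$. The computation of
Lemma~\ref{lem:construct} applies in the coordinates $(t,x,v,z)$. Hence the solutions of the given
equation are, locally, exactly the extremals of a first-order Herglotz problem satisfying $(H1)$,
with $z_0$ as the third constant of integration.
\end{example}


\begin{thebibliography}{99}

\bibitem{AT}
I. Anderson and G. Thompson,
The inverse problem of the calculus of variations for ordinary differential equations,
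Mem. Amer. Math. Soc. {\bf 98} (1992), no.~473.

\bibitem{Bateman}
H. Bateman,
On dissipative systems and related variational principles,
Phys. Rev. {\bf 38} (1931), 815--819.

\bibitem{BCT}
A. Bravetti, H. Cruz and D. Tapias,
Contact Hamiltonian mechanics,
Ann. Physics {\bf 376} (2017), 17--39.

\bibitem{CCJWY}
P. Cannarsa, W. Cheng, L. Jin, K. Wang and J. Yan,
Herglotz' variational principle and Lax--Oleinik evolution,
J. Math. Pures Appl. {\bf 141} (2020), 99--136.

\bibitem{LGL}
M. de Le\'on, J. Gaset and M. Lainz,
Inverse problem and equivalent contact systems,
J. Geom. Phys. {\bf 176} (2022). arXiv:2110.04815

\bibitem{HOC}
M. de Le\'on, J. Gaset, M. La\'inz, M. C. Mu\~noz-Lecanda and N. Rom\'an-Roy,
Higher-order contact mechanics,
Ann. Physics {\bf 425} (2021). arXiv:2009.12160

\bibitem{Douglas}
J. Douglas,
Solution of the inverse problem of the calculus of variations,
Trans. Amer. Math. Soc. {\bf 50} (1941), 71--128.

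\bibitem{Fels}
M. E. Fels,
The inverse problem of the calculus of variations for scalar fourth-order ordinary
differential equations,
Trans. Amer. Math. Soc. {\bf 348} (1996), 5007--5029.

\bibitem{Review}
Geometry of contact and Jacobi mechanics: the Hamiltonian picture,
preprint. arXiv:2612.44820

\bibitem{GG}
B. Georgieva and R. Guenther,
First Noether-type theorem for the generalized variational principle of Herglotz,
Topol. Methods Nonlinear Anal. {\bf 20} (2002), 261--273.

\bibitem{Guenther}
R. B. Guenther, C. M. Guenther and J. A. Gottsch,
{\it The Herglotz lectures on contact transformations and Hamiltonian systems},
Juliusz Schauder Center for Nonlinear Studies, Toru\'n, 1996.

\bibitem{Obata}
M. Obata,
The conjectures on conformal transformations of Riemannian manifolds,
J. Differential Geom. {\bf 6} (1971), 247--258.

\bibitem{Olver}
P. J. Olver,
{\it Applications of Lie groups to differential equations},
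2nd ed., Springer, New York, 1993.

\bibitem{SMT}
S. P. S. Santos, N. Martins and D. F. M. Torres,
Higher-order variational problems of Herglotz type,
Vietnam J. Math. {\bf 42} (2014), 409--419. arXiv:1309.6518

\bibitem{WWY}
K. Wang, L. Wang and J. Yan,
Aubry--Mather theory for contact Hamiltonian systems,
Comm. Math. Phys. {\bf 366} (2019), 981--1023.

\bibitem{ZBS}
F. Zadra, A. Bravetti and M. Seri,
Geometric numerical integration of Li\'enard systems via a contact Hamiltonian approach,
Mathematics {\bf 9} (2021), 1960.

\end{thebibliography}

\end{document}
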